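# $k$-Center with Outliers in Sliding Windows: What Extra Centers and Extra Outliers Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known sliding window algorithms for $k$-center with $z$ outliers either use memory at least proportional to $kz$, or approach $k+z$ by discarding $(1+\lambda)z$ points. We determine how much memory can be saved by extra outliers, by extra centers, and by both together. With exactly $z$ outliers, a constant approximation costs $kz$ per distance scale if $k$ centers are returned. It costs $k+z+k\sqrt{z/s}$ if $k+s$ centers are returned, for $1\le s\le (k-2)/48$. Thus a single extra center turns the product $kz$ into $k\sqrt z$. With $k$ centers and $1\le\lambda z\le k$ extra outliers, the cost is $(k/\lambda)\log(2\lambda z)$. The lower bounds count bits and hold for randomized algorithms of any approximation ratio. The matching upper bounds count words and are attained by one deterministic algorithm in every metric space. It follows that the memory bound of Pellizzoni, Pietracaprina and Pucci, with both of its logarithmic factors, is optimal in a polynomial range of the parameters.

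## 1 Introduction

When data arrive continuously, often only the latest items matter, and even these are too many to store. In the *sliding window model*, an algorithm keeps a small summary of a stream and answers queries about the window $W$ of its last $N$ items.

The *$k$-center problem with $z$ outliers* [1] asks for $k$ balls of smallest common radius that cover all but $z$ points. Outliers add a counting task to the geometric one. A cluster that deserves a center now may later be cheaper to discard, and this depends on how many of its points have expired. The direct remedy is to remember the last $z+1$ arrival times in each cluster, which costs about $kz$ words for each guess of the radius.

Pellizzoni, Pietracaprina and Pucci [2] showed that approximate counts suffice if $(1+\lambda)z$ points may be discarded. Their result raises two questions. How few arrival times can be kept for a given $\lambda$? And can approximate counts still be used when the budget of $z$ outliers is strict, but a few more centers are available? We answer both through a single formula.

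### 1.1 Related Work

Let $\Delta$ be the aspect ratio of the stream. Without outliers, Cohen-Addad, Schwiegelshohn and Sohler [3] gave a sliding window $(6+\epsilon)$-approximation storing $O((k/\epsilon)\log\Delta)$ points. Giliberti, Hajiaghayi and Monemizadeh [4] recently obtained ratio $4+\epsilon$, which they proved optimal for memory independent of $N$ in the distance oracle model.

With outliers, the algorithm of [2] has ratio $23+\epsilon$ in general metrics. For fixed $\epsilon$, it uses $O((k+z)\log_{1+\lambda}N\log\Delta)$ words, or $O(z(k+z)\log N\log\Delta)$ words if no extra outlier is allowed. In doubling dimension $D$, de Berg, Monemizadeh and Zhong [5] obtain ratio $1+\epsilon$ with exactly $z$ outliers and $O((kz/\epsilon^D)\log\Delta)$ storage.

The closest lower bounds are $\Omega((kz/\epsilon)\log\Delta)$ on the line [5] and $\Omega((kz/\epsilon^d)\log\Delta)$ in dimension $d$ [6]. They concern deterministic algorithms that approximate the radius within $1\pm\epsilon$ and change state only at arrivals or at stored expiration times. They do not cover large ratios, randomization, extra outliers or extra centers, and so they do not apply to [2].

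Both relaxations are familiar elsewhere. Extra outliers permit sampling in insertion-only streams [7], and greedy offline algorithms use extra centers together with extra outliers [8].

### 1.2 Our Contribution

Suppose that an algorithm may return $k+s$ centers and discard $(1+\lambda)z$ points, while its radius is compared with the optimum for $k$ centers and $z$ outliers. Let $P(k)$ be the set of powers of two $m=1,2,4,\dots$ with $m\le\min\{k/2,z\}$. Reading a division by zero as $+\infty$, define

$$
\phi(m)=\min\Big\{\frac zm,\ \frac1\lambda,\ \frac ms\Big\},\qquad M(k)=k+z+k\sum_{m\in P(k)}\phi(m).
$$

To interpret $\phi$, imagine that the outliers form $m$ clusters of $z/m$ points. Each extra center covers one of them, so the algorithm can afford a total counting error of $\lambda z+sz/m$. When this error is shared among $m$ clusters, about $\phi(m)$ sizes of each cluster remain to be told apart.

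Our results are the following.

- **A lower bound.** Let $k\ge48s+2$ and let the window be long enough. Every randomized algorithm with constant ratio needs $\Omega(M(k)\log\Delta)$ bits if $\lambda z\le k$. For larger $\lambda$ the bound holds with the additive term $z$ replaced by $k/\lambda$ (Theorem 1). It also applies to deterministic algorithms that only estimate the radius.
- **A matching algorithm.** In every metric space, $O(M(k)\log\Delta)$ words suffice for a deterministic $(18+\epsilon)$-approximation (Theorem 2). In bounded doubling dimension the ratio drops to $2+\epsilon$ (Theorem 3).
- **The value of one extra center.** For $\lambda=0$, the cost $M(k)$ falls from $\Theta(kz)$ at $s=0$ to $\Theta(z+k\sqrt z)$ at $s=1$. If $z\ge k^2$, one extra center gives memory linear in $k+z$ with no extra outliers.
- **The optimality of [2].** If $z\le k$ and $\lambda z=N^{\Omega(1)}$, the memory bound of [2] is optimal up to a constant factor, even when measured in bits (Corollary 1).

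Several ingredients are borrowed. The lower bound uses phases of decreasing scale, as in [5, 6], and the standard entropy argument for augmented indexing (see [9] for this problem). The algorithm uses attraction points [3] equipped with histograms [2, 10, 11]. It stores points individually until they become dense, as in [12], and it extracts centers by the rounding method of [13, 14].

The new ingredients are an encoding of bits in arrival orders that survives both relaxations, and a histogram whose error grows quadratically with the count. This is the error that extra centers are able to repair.

### 1.3 Organization of the Paper

Section 2 fixes the model and evaluates $M(k)$. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 describes the gaps that remain.

## 2 Preliminaries

### 2.1 Definition of the Problem

The stream consists of points of a metric space with distance $\mathrm{dist}$. As in [5], points may repeat, and they are counted with multiplicity. Nonzero distances lie in a known interval $[d_{\min},d_{\max}]$, and $\Delta=d_{\max}/d_{\min}$. Throughout, $k\ge2$, $z\ge1$ and $s\ge0$ are integers smaller than $N$, and $\lambda\in[0,1]$. Logarithms are binary unless a base is shown.

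Let $r^*_{k,z}(W)$ be the least $r$ such that at most $k$ balls of radius $r$, centered in $W$, cover all but at most $z$ points of $W$.

**Definition 1.** For $\rho\ge 1$, a *$(\rho,s,\lambda)$-solution* for $W$ is a set $X$ of at most $k+s$ points such that at most $(1+\lambda)z$ points of $W$ are farther than $\rho\, r^*_{k,z}(W)$ from $X$. A *$(\rho,s,\lambda)$-algorithm* returns such a solution with probability at least $2/3$, for each fixed stream and each fixed query time $t\ge N$.

Memory means the state retained between arrivals. In the lower bound, the algorithm knows the metric space and the current time. It has a free read-only random string and unlimited computation, and it may return centers outside $W$. Our algorithms are deterministic, evaluate distances only between stored points, and return centers in $W$. A *word* holds one point, one distance or $O(\log N)$ bits.

### 2.2 The Function $M$

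**Lemma 1.**

1. If $s=0$ and $\lambda z\le1$, then $M(k)=\Theta(kz)$.
2. If $s=0$ and $\lambda z\ge1$, then $M(k)=\Theta\big(z+(k/\lambda)\log(2\min\{k,\lambda z\})\big)$.
3. If $s\ge1$ and $\lambda=0$, then $M(k)=\Theta\big(k+z+k\sqrt{z/s}\big)$.

*Proof.* In the first case $\phi(m)=z/m$. In the second, the terms with $m\le\lambda z$ equal $1/\lambda$, and the others sum to at most $2/\lambda$.

In the third case, the terms decay geometrically on both sides of $\sqrt{zs}$, so their sum is $O(\sqrt{z/s})$. For the converse, if $s>z$ or $\sqrt{zs}>k/2$, then $k\sqrt{z/s}\le k+2z$. Otherwise the largest power of two $m\le\sqrt{zs}$ belongs to $P(k)$ and has $\phi(m)\ge\frac12\sqrt{z/s}$. ∎

### 2.3 Doubling Dimension

The stream has doubling dimension at most $D$ if, in the metric space formed by its points, every ball can be covered by at most $2^D$ balls of half its radius. This notion is needed only in Section 4.3.

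## 3 Lower Bound

Fix $\rho\ge1$ and $\Delta\ge1$. In this section we set and assume

$$
\mu=2\rho,\qquad L=1+\lfloor\log_\mu\Delta\rfloor,\qquad k\ge48s+2,\qquad N\ge50kzL. \tag{1}
$$

The space $U$ consists of a point $o$ of scale $0$ and, for each $\ell=1,\dots,L$, of $3(k+z)$ numbered *sites* of scale $\ell$. Distinct points of scales $\ell$ and $\ell'$ are at distance $\mu^{\max\{\ell,\ell'\}}$. This is an ultrametric of aspect ratio $\mu^{L-1}\le\Delta$.

Section 3.1 describes windows on which every solution reveals information. Sections 3.2 and 3.3 give two ways of hiding that information in a stream, and Section 3.4 combines them.

### 3.1 Test Windows

A triple $(m,c,g)$ of positive integers is *admissible* if

$$
m\le k-1\qquad\text{and}\qquad \frac{2(\lambda z+sc)}{g}+s\le\frac m8. \tag{2}
$$

**Definition 2.** Let $(m,c,g)$ be admissible. A window is an *$(m,c,g)$-test at scale $\ell$* if it has no point of scale above $\ell$, it has more than $2z$ copies of $o$, and the sites of scale $\ell$ split into

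- $k-1-m$ *forced* sites, with more than $2z$ copies each;
- $m$ *high* sites, with exactly $c+g$ copies each;
- *low* sites, with between $0$ and $c$ copies each and exactly $z$ copies in total.

A test comes with $m$ disjoint pairs, each formed by a high site and a low site. A set $X$ *resolves* a pair if it contains the high site and not the low one.

**Lemma 2.** A test $W$ at scale $\ell$ has $r^*_{k,z}(W)\le\mu^{\ell-1}$. If $|X|\le k+s$ and at most $(1+\lambda)z$ points of $W$ are at distance at least $\mu^\ell$ from $X$, then $X$ resolves at least $7m/8$ pairs. In particular, every $(\rho,s,\lambda)$-solution does so.

*Proof.* Take as centers $o$, the forced sites and the high sites. These $k$ centers cover, within distance $\mu^{\ell-1}$, everything except the $z$ copies of low sites.

Now consider $X$. A site of scale $\ell$ is at distance at least $\mu^\ell$ from every other point of $U$. Since $(1+\lambda)z\le2z$, the set $X$ contains all forced sites. To serve $o$, it also contains a point of scale below $\ell$. Hence, if $X$ misses $f$ high sites, it contains at most $f+s$ low sites. The number of points at distance at least $\mu^\ell$ from $X$ is then at least

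$$
f(c+g)+z-(f+s)c=z+fg-sc .
$$

Therefore $f\le(\lambda z+sc)/g$. At most $f+(f+s)$ pairs are unresolved, which is at most $m/8$ by (2). The last claim follows from $\rho\mu^{\ell-1}<\mu^\ell$. ∎

An *encoding of $b$ bits* is a family of equally long streams $\sigma(x)$, for $x\in\{0,1\}^b$, together with a partition of the bit positions into an ordered sequence of *groups*. For each group $G$, the bits of the earlier groups must determine a continuation of the stream and $|G|$ pairs of sites, such that:

- after $\sigma(x)$ and the continuation, the window is a test with these pairs;
- each bit of $G$ tells which site of the corresponding pair is high.

**Lemma 3.** If an encoding of $b$ bits exists, every $(\rho,s,\lambda)$-algorithm on $U$ uses at least $b/50$ bits.

*Proof.* Draw $x$ uniformly. Let $R$ be the random string of the algorithm and $Q$ its state after $\sigma(x)$. Given $Q$, $R$ and the groups before $G$, run the algorithm on the continuation and obtain $X$. If $X$ contains exactly one site of a pair, guess that this site is high. Otherwise guess arbitrarily.

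By Lemma 2, the expected fraction of correct guesses is at least $\frac23\cdot\frac78=\frac7{12}$. Apply Fano's inequality to each bit and use the concavity of the binary entropy $H_2$. This gives

$$
H(x_G\mid Q,R,\text{earlier groups})\le |G|\,H_2(5/12)\le0.98\,|G| .
$$

By the chain rule, $H(x\mid Q,R)\le0.98\,b$. Since $x$ and $R$ are independent, $H(Q)\ge I(x;Q\mid R)\ge b/50$. ∎

**Common format.** Both encodings below consist of $L$ *phases*, which use the scales $L,L-1,\dots,1$ in this order. Each phase carries its own bits and has a fixed length of at most $40kz$.

For a group in the phase of scale $\ell$, we shall specify three things: a *cut* in that phase, at a position independent of $x$; at most $2z$ *added copies* of the tested sites; and the forced sites. The continuation then consists of

1. the added copies;
2. $2z+1$ copies of each forced site;
3. single copies of otherwise unused sites of scale $\ell$, until the low sites have $z$ copies in total;
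4. copies of $o$, until the window begins exactly at the cut.

The number of points in step 3 will not depend on $x$. Before step 4, at most $40kzL+3z+(k-2)(2z+1)\le43kzL$ points follow the cut. So step 4 appends at least $7kz$ copies of $o$. At its end, all points of scale above $\ell$ have expired.

### 3.2 Encoding Bits in Arrival Orders

Let

$$
\Phi=\sum_{m\in P(k),\ m\ge16s}\phi(m)\log\frac km .
$$

**Lemma 4.** There is an encoding of $\Omega(Lk\Phi)$ bits.

*Proof.* Divide the indices $m$ of this sum according to the residue of $\log m$ modulo $7$. Let $P'$ be a class contributing at least $\Phi/7$. For $m\in P'$, set

$$
c_m=\Big\lfloor\frac zm\Big\rfloor,\qquad g_m=1+\Big\lfloor\frac{32(\lambda z+sz/m)}{m}\Big\rfloor,\qquad n_m=\Big\lceil\frac{z}{2mg_m}\Big\rceil .
$$

The triple $(m,c_m,g_m)$ is admissible, because $m\le k/2$ and both summands in (2) are at most $m/16$. Moreover,

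$$
\frac{mg_m}{z}\le\frac mz+32\lambda+\frac{32s}{m}\le\min\Big\{35,\frac{65}{\phi(m)}\Big\}.
$$

It follows that

$$
n_m\ge\frac{\phi(m)}{130},\qquad (n_m-1)g_m<\frac z{2m},\qquad n_mg_m\le\frac{36z}m . \tag{3}
$$

*The phase.* Let $K$ be the largest power of two not exceeding $k$. In a *round of type $m$*, each of the first $K$ sites of the current scale emits $g_m$ consecutive copies. A phase consists of $n_m$ rounds of type $m$ for every $m\in P'$, in increasing order of $m$. Distinct members of $P'$ differ by a factor of at least $128$. Hence, by (3), the phase has length at most $36Kz\cdot\frac{128}{127}\le40kz$.

Fix a round of type $m$. The later rounds of its phase give each of the $K$ sites the same number $a$ of copies, and

$$
a<\frac z{2m}+\frac{36z}{127m}<\frac zm .
$$

Thus $a\le c_m$.

*The bits.* The order of the sites in this round is defined recursively, starting from the set of all $K$ sites. A set $V$ of size $m$ is listed by site number. If $|V|\ge2m$, pair up its sites by site number. One bit for each pair selects the site that goes into the second half of $V$, and its partner goes into the first half. Then order both halves recursively.

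The recursion has $\log(K/m)$ levels of $K/2$ bits each. Split the $|V|/2$ bits of each set $V$ into groups of $m$. Order the groups so that those of $V$ come after those of its ancestors in the recursion.

*The test.* Consider a group belonging to $V$. The earlier groups determine $V$, and hence the $m$ pairs of the group. Place the cut between the two halves of $V$ in this round. In each pair, the selected site has $a+g_m$ copies after the cut, and its partner has $a$ copies.

Add $c_m-a$ copies of each of these $2m$ sites, which is at most $2z$ copies in total. Declare as forced the other $K-2m$ sites of the round, together with $k-1+m-K\ge0$ unused sites. Step 3 then adds $z-mc_m$ single copies. At most $2k+z$ sites of this scale are used, and the result is an $(m,c_m,g_m)$-test whose high sites are the selected ones.

*The count.* We have $K>k/2$. Since $m\le K/2$, we also have $\log(K/m)\ge\frac12\log(k/m)$. By (3), the number of bits is

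$$
L\sum_{m\in P'}n_m\frac K2\log\frac Km=\Omega(Lk\Phi). \qquad ∎
$$

### 3.3 Encoding Bits in Locations

**Lemma 5.** There is an encoding of $\Omega\big(L(k+\min\{z,k/\lambda\})\big)$ bits.

*Proof.* Let $m=k-1$ and $g=1+\lfloor32\lambda z/m\rfloor$. The triple $(m,g,g)$ is admissible, because $2\lambda z/g\le m/16$ and $3s\le m/16$. There are no forced sites, and every cut is at the start of its phase. Put $q=\lfloor z/(mg)\rfloor$.

Suppose that $q\ge1$. A phase reserves $qm$ disjoint pairs of sites, divided into $q$ groups. In each pair, one bit selects a site, which emits $g$ copies. To test a group, add $g$ copies of both sites of each of its pairs. These are $2mg\le2z$ copies. The selected sites of the group now have $2g$ copies each. All other sites of that scale have at most $g$ copies each, and $qmg\le z$ copies in total. The continuation therefore produces an $(m,g,g)$-test.

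If $q=0$, use one group of $m$ pairs and let each selected site emit $2g$ copies. No added copies are needed.

In both cases, at most $3(k+z)$ sites of each scale are used. The length of a phase is at most $\max\{z,2mg\}\le2k+64z\le40kz$. A phase carries $m\max\{1,q\}\ge\max\{m,z/(2g)\}$ bits, and

$$
\frac zg\ge\Big(\frac1z+\frac{32\lambda}m\Big)^{-1}=\Omega(\min\{z,k/\lambda\}). \qquad ∎
$$

### 3.4 The Main Bound and Its Consequences

**Theorem 1.** Under (1), every randomized $(\rho,s,\lambda)$-algorithm on $U$ uses

$$
\Omega\Bigg(L\cdot\Big(k+\min\Big\{z,\frac k\lambda\Big\}+k\sum_{m\in P(k),\ m\ge16s}\phi(m)\log\frac km\Big)\Bigg)
$$

bits, where the hidden constant is absolute. In particular, it uses $\Omega\big(L\,(M(k)-z+\min\{z,k/\lambda\})\big)$ bits, which is $\Omega(L\,M(k))$ when $\lambda z\le k$.

*Proof.* Apply Lemma 3 to the encodings of Lemmas 4 and 5. For the second claim, note that $\log(k/m)\ge1$ on $P(k)$. The omitted terms, those with $m<16s$, satisfy $\phi(m)\le m/s$ and so sum to less than $32$. ∎

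The factor $\log(k/m)$ can be as large as the word size. Since $|U|\le N$, a point of $U$ fits in $O(\log N)$ bits. The next corollary therefore gives bounds that are tight up to constant factors.

**Corollary 1.** Fix $\rho$ and $\alpha>0$, assume (1), and let $z\le k$.

1. If $s=0$ and $\lambda z\ge N^\alpha$, then $\Omega\big(((k+z)/\lambda)\log^2N\log(2\Delta)\big)$ bits are necessary. This matches the bound of [2].
2. If $s=1$, $\lambda=0$, $z\ge256$ and $k\ge N^\alpha$, then $\Omega\big(k\sqrt z\log N\log(2\Delta)\big)$ bits are necessary. This matches Theorem 2 below.

*Proof.* In the first case, keep the $\Omega(\log N)$ terms with $m\le\frac12\sqrt{\lambda z}$, for which $\phi(m)=1/\lambda$. In the second, keep the largest power of two $m\le\sqrt z$, for which $m\ge16$ and $\phi(m)\ge\frac12\sqrt z$. All these terms have $k/m\ge\sqrt k\ge N^{\alpha/2}$. ∎

The bounds of [5, 6] concern the estimation of the radius. Our bound extends to that task.

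**Corollary 2.** Theorem 1 also holds for deterministic algorithms that only return a number $v$ with

$$
r^*_{k+s,\lfloor(1+\lambda)z\rfloor}(W)\le v\le\rho\,r^*_{k,z}(W).
$$

*Proof.* Only the decoding step of Lemma 3 changes. Consider a test at scale $\ell$. For each set $Y$ containing one site from every pair, run the algorithm from state $Q$ on a modified continuation. In it, $m(2z+1)$ copies of $o$ are replaced by $2z+1$ copies of each site of $Y$. More than $2z$ copies of $o$ remain.

If $Y$ is the set of high sites, then $v\le\rho\mu^{\ell-1}<\mu^\ell$. The decoder outputs any $Y$ for which $v<\mu^\ell$.

For such a $Y$, some set $X$ of at most $k+s$ points leaves at most $(1+\lambda)z$ points of the modified window at distance $\mu^\ell$ or more. This set contains $Y$ and a point of scale below $\ell$. It therefore has the same covering property in the original test. By Lemma 2, $X$ resolves at least $7m/8$ pairs. Since $Y\subseteq X$, the set $Y$ contains the high site of each of them. ∎

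**Remark.** Theorem 1 also holds on the real line, with fewer scales. Take $\mu=\lceil12\rho(k+z)\rceil$ and $L=\lfloor\log_\mu\Delta\rfloor$. Put $o$ at $0$ and the $i$-th site of scale $\ell$ at $i\mu^\ell$. A test at scale $\ell$ then has $\rho\,r^*_{k,z}(W)\le3\rho(k+z)\mu^{\ell-1}\le\mu^\ell/4$. After each returned center is rounded to the nearest multiple of $\mu^\ell$, the counting argument of Lemma 2 applies unchanged.

## 4 A Matching Algorithm

Fix $\beta\in(0,1]$. We keep one data structure for each guess $\gamma$ in

$$
\Gamma=\{0\}\cup\{d_{\min}(1+\beta)^i:\ 0\le i\le\lceil\log_{1+\beta}\Delta\rceil\}.
$$

For every window, some guess lies between $r^*_{k,z}(W)$ and $(1+\beta)r^*_{k,z}(W)$.

### 4.1 Weighted Coreset Construction

#### 4.1.1 Algorithm

The construction of [2] attaches a histogram to each of $O(k+z)$ points. To reach $M(k)$, we use only $O(k)$ histograms and we make each of them shorter.

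Fix $\gamma$ and let $u=\lceil z/k\rceil$. The stream is cut into consecutive *epochs*. An epoch maintains a list $F$ of *free points*, with their arrival times, and a set $A\subseteq F$ of *attraction points*. Both are initially empty. An arriving point $p$ is handled as follows.

1. If some $a\in A$ has $\mathrm{dist}(p,a)\le4\gamma$, then $p$ joins the *cell* of one such $a$. We call $a$ the *head* of this cell.
2. Otherwise $p$ is appended to $F$. If at least $u$ points of $F$, including $p$, are within $2\gamma$ of $p$, then $p$ is also added to $A$.
3. If $|F|>z+ku$, the epoch is closed and a new one begins.

We store only the current epoch and the last closed epoch, with their starting times. Points are not removed from a stored epoch when they expire.

A cell stores its head, its most recent point and a *histogram* $(t_1,c_1),\dots,(t_h,c_h)$, listed from newest to oldest. Here $t_i$ is the arrival time of a point of the cell, and $c_i$ is the number of points of the cell that arrived at time $t_i$ or later. Define

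$$
\psi(c)=\lambda c+\frac{sc^2}{z},\qquad \bar z=\frac z{s+1}.
$$

When a point joins the cell at time $t$, all counts are increased by one and $(t,1)$ is placed in front. Two trimming rules are then applied.

- While some $i$ satisfies $c_{i+2}\le c_i+1+\psi(c_i)$, delete entry $i+1$.
- If some count exceeds $\bar z$, delete all entries after the first such count.

Let $w$ be the number of points of the cell that lie in $W$. Its estimate $\tilde w$ is the largest count of an unexpired entry, or $0$ if all entries have expired.

#### 4.1.2 Analysis

**Lemma 6.** In every epoch, $|F|\le2z+k$ and $|A|\le2k+1$. If $\gamma\ge r^*_{k,z}(W)$, then $W$ is contained in the stored epochs.

*Proof.* We have $|F|\le z+ku+1\le2z+k$. Attraction points are pairwise more than $4\gamma$ apart, so the balls of radius $2\gamma$ around them are disjoint. Each of these balls holds at least $u$ free points. Hence $|A|\le(z+ku+1)/u\le2k+1$.

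A set of diameter at most $2\gamma$ contributes at most $u$ free points to an epoch. Indeed, its $u$-th free point becomes an attraction point, and all its later points in the epoch join cells. If $\gamma\ge r^*_{k,z}(W)$, it follows that $W$ contains at most $z+ku$ free points of any epoch. So $W$ contains no closed epoch entirely. As $W$ is a suffix of the stream, the claim follows. ∎

**Lemma 7.** Every cell has the following properties.

1. $\tilde w\le w$, and $\tilde w=0$ only if $w=0$.
2. If $\tilde w\le\bar z$, then $w\le\tilde w+\psi(\tilde w)$.
3. For every integer $k'\ge2$, the histogram has $O(M(k')/k')$ entries.

*Proof.* The counts are exact and the newest entry is never deleted. This gives Property 1.

Two invariants are maintained. First, $c_{i+1}\le c_i+1+\psi(c_i)$ for all $i$. This survives an increment because $\psi$ is nondecreasing, it holds for the new first entry, and the trimming rules preserve it. Second, the last entry either belongs to the first point of the cell or has count above $\bar z$.

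For Property 2, suppose that $\tilde w=c_i\le\bar z$. If $i=h$, the second invariant gives $w=\tilde w$. Otherwise entry $i+1$ has expired, and $w\le c_{i+1}-1\le\tilde w+\psi(\tilde w)$.

For Property 3, at most one count exceeds $\bar z$, and at most $2z/k'$ counts are at most $2z/k'$. Any other count $c$ lies in an interval $(z/(2m),z/m]$, where $m\ge1$ is a power of two. From $m\le z/c$ we get $m\in P(k')$. From $2m>z/c\ge s+1$ we get $\phi(m)\ge1/2$.

Write $y=z/(2m)$. After trimming, counts in this interval that are two positions apart differ by more than $1+\psi(y)$. The number of counts in the interval is therefore at most

$$
2+\frac{2y}{1+\psi(y)}\le2+2\min\Big\{y,\frac1\lambda,\frac z{sy}\Big\}\le2+4\phi(m)\le8\phi(m).
$$

Summing gives $h\le1+2z/k'+8\sum_{m\in P(k')}\phi(m)$. ∎

Suppose that the stored epochs contain $W$. The *coreset* $T$ has one *item* for each free point in $W$, with $w=\tilde w=1$. It also has one item for each cell with $\tilde w>0$, located at the head of the cell. Every point of $W$ is represented by exactly one item, at distance at most $\delta\gamma$, where $\delta=4$. The most recent point represented by an item is stored and lies in $W$. We call it the *delegate* of the item.

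The next lemma explains the choice of $\psi$.

**Lemma 8.** Let $T'\subseteq T$ have estimated weight at most $z$. Remove from $T'$ the $s$ items of largest estimated weight, or all items if there are fewer than $s$. The remaining items have true weight at most $(1+\lambda)z$.

*Proof.* Assume that some item remains. Let $a$ be the largest remaining estimate and $E$ the sum of the remaining estimates. Every removed item has estimate at least $a$, so $E+sa\le z$. Since $E\ge a$, this gives $a\le\bar z$. By Lemma 7, the remaining true weight is at most

$$
E\Big(1+\lambda+\frac{sa}z\Big)\le E+\lambda z+sa\le(1+\lambda)z. \qquad ∎
$$

### 4.2 Computation of the Solution from the Coreset

The following lemma is the round-or-cut argument of Chakrabarty, Negahbani and Sarkar [14], which builds on [13]. We state it for graphs and include the short proof.

**Lemma 9.** Given a graph with positive integer vertex weights $\tilde w$, a polynomial-time procedure either fails or returns at most $k$ vertices whose closed neighborhoods leave out weight at most $z$. It does not fail if some $k$ cliques leave out weight at most $z$.

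*Proof.* Consider the polytope of vectors $y$ with entries in $[0,1]$ such that $\sum_v\tilde w(v)(1-y_v)\le z$ and $\sum_{v\in I}y_v\le k$ for every independent set $I$. If the cliques exist, the indicator vector of their union belongs to this polytope.

Let $y$ satisfy the box and weight constraints. Scan the vertices by decreasing $y_v$ and greedily build a maximal independent set $I$. Assign each vertex $v$ to a vertex $i\in I$, equal or adjacent to it, with $y_i\ge y_v$. Let $\omega_i$ be the weight assigned to $i$.

If $\sum_{i\in I}y_i>k$, we have found a violated constraint. Otherwise the $k$ largest values $\omega_i$ sum to at least

$$
\sum_{i\in I}\omega_iy_i\ge\sum_v\tilde w(v)y_v\ge\sum_v\tilde w(v)-z,
$$

and the corresponding vertices can be returned. With this routine as separation oracle, the ellipsoid method [15] finds a solution or proves the polytope empty in polynomial time. ∎

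A query tries the guesses $\gamma\in\Gamma$ in increasing order.

1. Skip $\gamma$ if its stored epochs do not contain $W$.
2. Join two items of $T$ when their distance is at most $(2+2\delta)\gamma$, and apply Lemma 9. Skip $\gamma$ if the procedure fails.
3. Among the items outside the returned neighborhoods, also select the $s$ of largest estimated weight, or all of them if there are fewer.
4. Return the delegates of the items selected in steps 2 and 3.

**Theorem 2.** For all $s\ge0$ and $\lambda\in[0,1]$, this is a deterministic $(18(1+\beta),s,\lambda)$-algorithm in every metric space. It uses $O\big(M(k)\,\beta^{-1}\log(2\Delta)\big)$ words. The update time is linear, and the query time polynomial, in the memory size.

*Proof.* Let $\gamma\ge r^*_{k,z}(W)$. By Lemma 6, this guess passes step 1. For each optimal cluster, the items that represent at least one of its points are pairwise within $\delta\gamma+2\gamma+\delta\gamma$, so they form a clique. The items outside these cliques represent only outliers. Their true weight, and hence their estimated weight, is at most $z$. So the guess also passes step 2. The query therefore stops at some $\hat\gamma\le(1+\beta)r^*_{k,z}(W)$.

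At most $k+s$ points of $W$ are returned. Consider a point whose item is selected or is adjacent to a selected item. Its distance from a returned delegate is at most

$$
\delta\hat\gamma+(2+2\delta)\hat\gamma+\delta\hat\gamma=(2+4\delta)\hat\gamma=18\hat\gamma .
$$

By Lemma 8, at most $(1+\lambda)z$ other points remain.

For each guess, the two epochs hold $O(k+z)$ points and $O(k)$ histograms. By Lemma 7 with $k'=k$, they occupy $O(M(k))$ words. Times are stored as ages capped at $N$, and all counts are $O(z)$, so each fits in a word. An update scans the stored points, advances the ages, and trims one histogram per guess in a single pass. ∎

Theorems 1 and 2 together give the following characterization.

**Corollary 3.** Fix $\rho>18$, assume (1), and let $\lambda z\le k$. For $(\rho,s,\lambda)$-algorithms in general metrics, $O(M(k)\log(2\Delta))$ words suffice deterministically, and $\Omega(M(k)\log(2\Delta))$ bits are necessary even with randomization.

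### 4.3 Improved Approximation under Bounded Doubling Dimension

Fix $\delta\in(0,1]$. Epochs, free points and attraction points stay as before, but the cells are made smaller. A point within $4\gamma$ of $A$ now joins a cell of the current epoch whose head is within $\delta\gamma$ of it. If there is no such cell, it becomes the head and the first point of a new one.

**Theorem 3.** Let the stream have doubling dimension at most $D$, and let $\kappa=\lceil(16/\delta)^D\rceil$. The modified algorithm is a deterministic $((2+4\delta)(1+\beta),s,\lambda)$-algorithm using $O\big(M(\kappa k)\,\beta^{-1}\log(2\Delta)\big)$ words. With one extra center and no extra outliers, this is

$$
O\big((z+\kappa k\sqrt z)\,\beta^{-1}\log(2\Delta)\big).
$$

*Proof.* A ball of radius $4\gamma$ is covered by at most $2^{D\lceil\log(8/\delta)\rceil}\le\kappa$ balls of radius at most $\delta\gamma/2$. The heads of an epoch are pairwise more than $\delta\gamma$ apart, so each small ball contains at most one of them. Thus an epoch has at most $(2k+1)\kappa$ cells. Lemma 7 with $k'=\kappa k$ gives the memory bound, and Lemma 1 gives the special case. The proof of Theorem 2 gives the ratio, with the new value of $\delta$. ∎

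## 5 Conclusions

Up to the word size, the function $M(k)$ gives the memory cost per scale of $k$-center with $z$ outliers in sliding windows. This holds for up to $k$ extra outliers and up to $(k-2)/48$ extra centers. The first extra center reduces the product $kz$ to $k\sqrt z$, and $s$ extra centers reduce it by a further factor $\sqrt s$. Extra outliers alone leave a logarithmic number of histogram levels, which no algorithm can avoid.

Some gaps remain. When $\lambda z$ is much larger than $k$, we do not claim that the additive term $z$ of the upper bound is necessary. The lower bound assumes $N\ge50kzL$ and does not treat shorter windows. Our algorithms assume known bounds $d_{\min}$ and $d_{\max}$, which those of [2] do not need. Finally, we have not determined the best ratio attainable in general metrics within this memory.
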